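# Generic Restriction Access: Learning Decision Trees from Restricted Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the restriction access model of Dvir, Rao, Wigderson and Yehudayoff, each random example comes with a simplified copy of the unknown device, in which a random $\mu$-fraction of the variables is left alive. Their algorithms read pieces of the original device off these copies. Goldreich proposed a *generic* version of the model, in which the learner receives an arbitrary device for the restricted *function*, and asked what can be done there beyond trivial cases.

We show that for every constant $\mu>0$, decision trees are PAC-learnable in polynomial time in the generic model, under every distribution. The learner is improper, chooses none of its samples, and uses the devices only by evaluating them. For trees with $s$ leaves and error $\varepsilon$ it needs $(s/\varepsilon)^{O(1/\mu)}$ samples. This bound is independent of the number of variables and of their alphabets, and each node may apply an arbitrary test to one variable. The reason is structural: under any distribution, a tree is close to a quadratic form in a few of its own restrictions.

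We also prove limits. Over unrestricted alphabets, for $\mu\le 1/8$ and small constant error, the optimal number of samples is $s^{\Theta(\log(1/\mu))}$ when running time is ignored. For trees of depth $d$ it is $(1/\mu)^{\Theta(d)}$, and our efficient learner attains this. Over boolean variables, the exponent of the running time must depend on $\mu$, unless $k$-juntas are learnable with an exponent independent of $k$. Finally, for any constant $\mu<1$, a polynomial-time generic learner for DNF formulas would yield one that uses random examples alone.

## 1 Introduction

A function is often known only through its special cases. For each of several settings of most of its inputs, someone has found a way to compute it on the remaining ones. When can these partial solutions be assembled into a general one?

If all the partial solutions are cut from one device, we may hope to recognize their common parts. If they were found independently, they need not have common parts. All they share is the function, and they may describe it on disjoint and exponentially small portions of the domain. This paper shows that for decision trees, and for a considerably larger class, sharing the function is enough.

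### 1.1 Generic Restriction Access

Dvir, Rao, Wigderson and Yehudayoff [DRWY12] introduced *restriction access* to interpolate between seeing the values of a device and seeing its code. In their PAC model, an input is drawn from an unknown distribution, each variable stays alive with probability $\mu$, and the others are fixed according to the input. The learner receives the input, the set of live variables, and the device after a prescribed simplification. They showed how to learn decision trees for every $\mu>0$, and DNF formulas for $\mu\geq 0.365$.

Both algorithms depend on the simplification rule. The tree learner, for instance, recognizes the root as the variable that is on top whenever it appears. This fails once a restricted tree may be replaced by an equivalent one.

Commenting on that work, Goldreich [Gol] proposed a *generic* model, in which the learner gets some device for the restricted function, with no promise about its origin. He observed that restrictions fixing only logarithmically many variables can be pasted together, since polynomially many of them cover the cube. He asked whether more is possible. We know of no earlier polynomial-time result for decision trees in this model when a constant fraction of the variables is fixed.

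### 1.2 PAC-learning with Generic Restriction Access

We allow the variables to range over arbitrary finite alphabets, and a node of a tree to ask any yes/no question about one variable. Informally, our results are as follows.

1. **Decision trees are learnable for every constant $\mu>0$.** Under any distribution, trees with $s$ leaves are learned from $(s/\varepsilon)^{O(1/\mu)}$ samples. The running time is polynomial in this number, the number of variables, and the cost of evaluating the devices. The result extends to real-valued averages of trees. See Theorem 4.1.

2. **Low communication implies learnability.** A function with deterministic $n$-party communication complexity $d$, where each party holds one variable, is learned efficiently from $(2/\mu)^{O(d)}\mathsf{poly}(1/\varepsilon)$ samples. See Corollary 4.2.

3. **The number of samples is determined up to a constant in the exponent.** Over unrestricted alphabets, for $\mu\le1/8$ and small constant error, item 2 is optimal in this sense. In terms of size the answer is $s^{\Theta(\log(1/\mu))}$, where the upper bound uses an inefficient learner. See Theorems 6.1 and 6.2.

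4. **Two natural strengthenings of item 1 would have unexpected consequences.** A polynomial-time learner for boolean trees with $\mu=o(1)$ would learn $k$-juntas with an exponent independent of $k$. A polynomial-time learner for DNF formulas, for any constant $\mu<1$, would learn them from random examples alone. See Theorems 7.1 and 7.2.

Decision trees and DNF formulas are both hard to learn from random examples under established assumptions [Var26, DS16]. Under those assumptions, the two algorithms of [DRWY12] turn out to be of different natures. For constant $\mu$, the restricted functions suffice for learning trees, while learning DNF formulas needs the syntax.

Item 1 has no analogue for membership queries. A single arbitrary test on an alphabet of size $K$ takes $\Omega(K)$ queries to learn. Our learner never learns the tests. Its hypothesis calls the given devices as subroutines.

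### 1.3 Gluing Restrictions

The algorithm is simple. It takes two samples and fixes some more variables in each, so that their live sets become disjoint. It then multiplies the two restricted functions. Using many such products as features, it runs linear regression.

To prove that this works, we show that any function correlated with the target is also correlated with a random product. The proof has two steps.

First suppose that the two live sets are *complementary*. Across the resulting partition of the variables, the target is a matrix of rank at most $s$, and the two restrictions are a row and a column. The correlation with the target is then the trace of an operator of rank at most $s$. That operator must have a large eigenvalue, which forces correlation with a row times a column.

Independent random live sets are far from complementary. So we interpolate, putting each variable in the first live set with probability $t/2$ and in the second with probability $t/2$. We can sample only when $t\le\mu$, while the first step concerns $t=1$. The mean squared correlation is a polynomial in $t$, and we show that it is bounded on the complex disc $|t-1|\le 1$, whatever the number of variables. A bounded polynomial that is large at the center of this disc cannot be negligible on all of $[0,\mu]$.

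### 1.4 Related Work

The tree learner of [DRWY12] is proper and runs in time polynomial in $1/\mu$. Ours has neither property, and Theorem 6.1 shows that the second is unattainable over general alphabets.

Boolean decision trees are learnable with membership queries [Bsh95, BBB+00]. The algorithm of Beimel et al. [BBB+00] also rests on the fact that a few rows and columns determine a low-rank matrix, but it chooses which entries to see. Awasthi, Feldman and Kanade [AFK13] learn trees under product distributions using queries close to random examples. Bary-Weisberg, Daniely and Shalev-Shwartz [BDS20] prove limits on such queries, and the majority and repetition encodings in our lower bounds are adapted from their work. Gheorghiu [Ghe26] combines predictors for different restrictions, using chosen queries under the uniform distribution.

Our second step plays the role of the robust local inverse of [DRWY12]. Moitra and Saks [MS13] used complex analysis to construct such inverses for all $\mu>0$, and sharp bounds appear in [DOS17, PSW17]. Lemma 5.3 is a version of the classical extrapolation principle behind those works. We prove it in order to have explicit evaluation points. The passage from correlation to regression follows the method of random features [RR08, Bac17]. The new ingredients are the products of restrictions and the two lemmas about them, Lemmas 5.1 and 5.2.

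### 1.5 Organization

Section 2 describes settings in which generic access arises, and Section 3 defines the model. Section 4 presents the learner and reduces its analysis to a correlation theorem, which is proved in Section 5. Section 6 bounds the number of samples, and Section 7 gives the computational limits.

## 2 Motivation

### 2.1 Scientific Modeling: Independent Models of Sub-systems

One motivation in [DRWY12] is the study of a system by freezing most of its parameters. When different groups study different sub-systems, one may produce a formula, another a table, and a third a simulator. Each can predict correctly without reflecting the mechanism of the whole. Combining their work is a problem of generic access.

### 2.2 Cryptography: Colluding Users

Suppose that each user receives a program computing a secret function on the inputs that agree with some of the user's attributes. Obfuscating these programs may defeat attacks that read their code, but it does not affect a learner that only runs them. Our results give a collusion attack when users and attribute sets are random and the function has low communication complexity. This holds even if each attribute is first passed through a pseudorandom function.

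## 3 The Formal Setting

Let $\Omega=\Omega_1\times\dots\times\Omega_n$ be a product of finite sets, and let $\nu$ be a distribution on $\Omega$. We write $\langle g,h\rangle=\mathbb E_{x\sim\nu}\,g(x)h(x)$, and $\|g\|$ for the associated norm. The Euclidean norm of a vector $\theta$ is $|\theta|$. Boolean functions take values $\pm1$, and $\log$ is to base two.

For $a,x\in\Omega$ and $I\subseteq[n]$, let $a[I\leftarrow x]$ be the point that agrees with $x$ on $I$ and with $a$ elsewhere.

**Definition 3.1 (Generic Sampler).** *Let $f:\Omega\to[-1,1]$ and $0<\mu<1$. A* generic sample *is a triple $(a,L,D)$ produced as follows.*

1. *Draw $a$ from $\nu$.*
2. *Put each $i\in[n]$ in $L$ independently with probability $\mu$.*
3. *Let an adversary choose any device $D$ that computes the restricted function $x_L\mapsto f(a[L\leftarrow x])$.*

The sample determines the label $f(a)=D(a_L)$. It also lets us compute $f(a[I\leftarrow x])$ for every $I\subseteq L$. In particular, discarding elements of $L$ at random simulates any smaller value of $\mu$.

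**Definition 3.2 (Generic Learner).** *An $(\varepsilon,\delta)$-*generic learner *for a class of functions is an algorithm with the following guarantee. For every $f$ in the class, every $\nu$ and every adversary, given independent generic samples, it outputs with probability at least $1-\delta$ a hypothesis $g$ with $\|g-f\|^2\le\varepsilon$. For boolean classes we require instead a boolean $g$ with $\mathbb P_{x\sim \nu}[g(x)\ne f(x)]\le\varepsilon$.*

The first guarantee gives the second by taking signs. The learner knows $\mu$ and the size parameters of the class, and its hypothesis may call the devices it received. In our algorithm, an arithmetic operation or an evaluation of a device counts as one step.

**Definition 3.3 (Decision Trees).** *A* decision tree *over $\Omega$ is a binary tree whose inner nodes ask questions of the form "$x_i\in E$?", for arbitrary $E\subseteq\Omega_i$, and whose leaves carry values in $[-1,1]$. Its* size *is its number of leaves.*

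A deterministic protocol in which party $i$ holds $x_i$, and $d$ broadcast bits determine the output, is a decision tree of depth $d$.

**Definition 3.4 (Box Sums).** *A* box *is a set $E_1\times\dots\times E_n$ with $E_i\subseteq\Omega_i$, identified with its $0/1$ indicator. Its* width *is the number of $i$ with $E_i\ne\Omega_i$. For $B\ge1$, a function $f:\Omega\to[-1,1]$ is an $(s,B)$-*box sum *if*

$$f=\sum_{j=1}^s c_jT_j,\qquad \sum_{j=1}^s|c_j|\le B,$$

*where the $T_j$ are boxes. It has* width $d$ *if all these boxes have width at most $d$.*

The inputs reaching a leaf form a box. Hence a tree of size $s$ and depth $d$ is an $(s,s)$-box sum of width $d$, and an average of $k$ such trees is a $(ks,s)$-box sum. Other box sums with polynomial parameters are polynomial-size DNF formulas with disjoint terms and, by inclusion-exclusion, DNF formulas with $O(\log n)$ terms.

## 4 Learning Decision Trees

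We state the main theorem for box sums.

**Theorem 4.1.** *For all $0<\mu<1$ and $0<\varepsilon,\delta\le1/2$, there is an $(\varepsilon,\delta)$-generic learner for $(s,B)$-box sums that uses $N\log(1/\delta)$ samples and $\mathsf{poly}(n,N,\log(1/\delta))$ steps, where*

$$N=(sB/\varepsilon)^{O(1/\mu)}.$$

*For box sums of width $d\ge1$, one may instead take $N=(2/\mu)^{O(d)}(s/\varepsilon)^{O(1)}$. The constants in the exponents are absolute.*

**Corollary 4.2.** *The conclusion of Theorem 4.1 holds for decision trees of size $s$ with $N=(s/\varepsilon)^{O(1/\mu)}$. For trees of depth $d$, and so for functions of deterministic $n$-party communication complexity $d$, it holds with $N=(2/\mu)^{O(d)}(1/\varepsilon)^{O(1)}$.*

Since we can always decrease $\mu$, we assume $\mu\le1/2$ in this section and the next.

### 4.1 Products of Two Restrictions

**Definition 4.3 (Pair Features).** *For $t\in[0,1]$, let $\mathcal H_t$ be the following distribution on functions $h:\Omega\to[-1,1]$. Draw $a,b$ independently from $\nu$. Independently for each $i\in[n]$, put $i$ in $I$ with probability $t/2$, in $J$ with probability $t/2$, and in neither with probability $1-t$. Set*

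$$h(x)=f(a[I\leftarrow x])\cdot f(b[J\leftarrow x]).$$

*For a finite set $\mathcal T\subset[0,1]$, let $\mathcal H_{\mathcal T}$ be the mixture of the $\mathcal H_t$ with $t$ uniform in $\mathcal T$.*

When $t\le\mu$, two generic samples $(a,L,D)$ and $(b,L',D')$ yield a device for a function drawn from $\mathcal H_t$. Toss a fair coin for each $i$. On heads, if $i\in L$, put $i$ in $I$ with probability $t/\mu$. On tails, if $i\in L'$, put $i$ in $J$ with probability $t/\mu$. Then $(a,b,I,J)$ has the required distribution. Since $I\subseteq L$ and $J\subseteq L'$, one call to each of $D$ and $D'$ computes $h$. The adversary has no influence on the function $h$.

The next theorem is the heart of the analysis. It is proved in Section 5.

**Theorem 4.4 (Correlation).** *Given $s$, $B$ and $0<\mu,\gamma\le1/2$, there are an explicit finite set $\mathcal T\subset[0,\mu]$ and an explicit $\kappa\in(0,1]$, with $1/\kappa\le(sB/\gamma)^{O(1/\mu)}$, such that the following holds. For every $(s,B)$-box sum $f$, every $\nu$, and every $\sigma:\Omega\to\mathbb R$ with $\|\sigma\|\le1$,*

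$$\langle\sigma,f\rangle\ge\gamma\quad\Longrightarrow\quad\mathbb E_{h\sim\mathcal H_{\mathcal T}}\langle\sigma,h\rangle^2\ge\kappa.$$

*For box sums of width $d\geq 1$, there is a choice of $\mathcal T$ and $\kappa$ with $1/\kappa\le(1/\mu)^{O(d)}(s/\gamma)^6$.*

### 4.2 The Gluing Theorem

We deduce that $f$ is close to a quadratic form in its own restrictions.

**Theorem 4.5 (Gluing).** *Let $f,\gamma,\mathcal T,\kappa$ be as in Theorem 4.4, and let $m=\lceil1/(\kappa\gamma)\rceil$. Draw $h_1,\dots,h_m$ independently from $\mathcal H_{\mathcal T}$. With probability at least $1/2$, there is $\theta\in\mathbb R^m$ such that*

$$|\theta|^2\le\frac1\kappa\qquad\text{and}\qquad\Big\|f-\frac1{\sqrt m}\sum_{i=1}^m\theta_ih_i\Big\|^2\le5\gamma.$$

*Proof.* We work with real functions on the support of $\nu$. Define the positive semidefinite operator

$$G\psi=\mathbb E_{h\sim\mathcal H_{\mathcal T}}\big[\langle\psi,h\rangle\,h\big].$$

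Let $u=(G+\kappa\,\mathrm{Id})^{-1}f$ and $\sigma=f-Gu=\kappa u$.

We first show that $\sigma$ is small. Take an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_j\ge0$. Let $f_j$ be the coordinates of $f$ in this basis, so that $\sum_jf_j^2\le1$. The coordinates of $\sigma$ are $\kappa f_j/(\lambda_j+\kappa)$. Hence

$$\|\sigma\|^2\le\langle\sigma,f\rangle\le1. \tag{1}$$

Also,

$$\mathbb E_h\langle u,h\rangle^2=\langle u,Gu\rangle=\sum_j\frac{\lambda_jf_j^2}{(\lambda_j+\kappa)^2}\le\frac1{4\kappa}. \tag{2}$$

Thus $\mathbb E_h\langle\sigma,h\rangle^2\le\kappa/4$. Theorem 4.4 now forces $\langle\sigma,f\rangle<\gamma$, and (1) gives $\|\sigma\|^2<\gamma$.

Next we approximate $Gu$ by sampling. Set $\theta_i=\langle u,h_i\rangle/\sqrt m$ and $g=m^{-1/2}\sum_i\theta_ih_i$. By (2), $\mathbb E|\theta|^2\le1/(4\kappa)$. The function $g$ is an average of $m$ independent copies of $\langle u,h\rangle h$, whose mean is $Gu$. Since $\|h\|\le1$,

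$$\mathbb E\|f-g\|^2=\|\sigma\|^2+\mathbb E\|g-Gu\|^2\le\gamma+\frac1{4\kappa m}\le\frac{5\gamma}4.$$

By Markov's inequality, each of the two claimed bounds fails with probability at most $1/4$. $\square$

### 4.3 The Learning Algorithm

*Proof of Theorem 4.1.* Set $\gamma=\varepsilon/24$, take $\mathcal T,\kappa,m$ as above, and let $R=\kappa^{-1/2}\ge1$. We describe one trial, which is later repeated.

**Collecting features.**

> Use $2m$ samples to obtain devices for independent $h_1,\dots,h_m\sim\mathcal H_{\mathcal T}$.

Let $p(x)=m^{-1/2}(h_1(x),\dots,h_m(x))$, so that $|p(x)|\le1$. Define the convex function $\ell(\theta)=\mathbb E_x(\theta\cdot p(x)-f(x))^2$. By Theorem 4.5, with probability at least $1/2$ some $\theta^*$ with $|\theta^*|\le R$ has $\ell(\theta^*)\le5\gamma$. Fix features for which this holds.

**Fitting the coefficients.** We use projected stochastic gradient descent (see [SB14]). Let $q=\lceil(4R^2/\gamma)^2\rceil$, $\eta=1/(4\sqrt q)$ and $\theta^1=0$.

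> For $k=1,\dots,q$, take a fresh example $(x,f(x))$ and set $v^k=2(\theta^k\cdot p(x)-f(x))\,p(x)$. Let $\theta^{k+1}$ be the projection of $\theta^k-\eta v^k$ onto the ball of radius $R$. Return the average $\bar\theta$ of $\theta^1,\dots,\theta^q$.

We have $|v^k|\le4R$, and projecting does not increase the distance to $\theta^*$. Therefore

$$|\theta^{k+1}-\theta^*|^2\le|\theta^k-\theta^*|^2-2\eta\,v^k\cdot(\theta^k-\theta^*)+16\eta^2R^2.$$

Conditioned on $\theta^k$, the mean of $v^k$ is $\nabla\ell(\theta^k)$. Summing over $k$ and using convexity,

$$\mathbb E\,\ell(\bar\theta)\le\ell(\theta^*)+\frac{R^2}{2\eta q}+8\eta R^2=\ell(\theta^*)+\frac{4R^2}{\sqrt q}\le6\gamma.$$

By Markov's inequality, $\ell(\bar\theta)\le12\gamma=\varepsilon/2$ with probability at least $1/2$. A trial thus reaches error $\varepsilon/2$ with overall probability at least $1/4$. Truncating $\bar\theta\cdot p(x)$ to $[-1,1]$ does not increase the error.

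**Concluding.**

> Run $O(\log(1/\delta))$ independent trials. Output the truncated hypothesis with the least squared error on $O(\log(1/\delta)/\varepsilon^2)$ fresh examples.

With probability at least $1-\delta/2$, some trial has error at most $\varepsilon/2$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all empirical errors are within $\varepsilon/4$ of the true ones. In that case the output has error at most $\varepsilon$. Both $m$ and $q$ are polynomial in $1/(\kappa\varepsilon)$, so the two bounds on $1/\kappa$ give the two bounds on $N$. $\square$

## 5 Proving the Correlation Theorem by Extrapolation

Fix $f,\nu,\sigma$ as in Theorem 4.4, with $\langle\sigma,f\rangle\ge\gamma$. For $t\in[0,1]$, define

$$Q(t)=\mathbb E_{h\sim\mathcal H_t}\langle\sigma,h\rangle^2\ \ge 0.$$

In subsection 5.1 we show that $Q(1)$ is large. In subsection 5.2 we show that $Q$ is a polynomial that is bounded on a disc. In subsection 5.3 we combine these facts.

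### 5.1 Warmup: Complementary Restrictions

**Lemma 5.1.** $Q(1)\ge(\gamma/s)^6$.

*Proof.* When $t=1$, the sets $I,J$ partition $[n]$. We prove the bound for each fixed partition. Let $F(a,x)=f(a[I\leftarrow x])$. Since $b[J\leftarrow x]=x[I\leftarrow b]$, the feature defined by $a,b$ is $h(x)=F(a,x)F(x,b)$. Its correlation with $\sigma$ is

$$C(a,b)=\mathbb E_x\,F(a,x)\sigma(x)F(x,b).$$

We must show that $\mathbb E_{a,b}\,C(a,b)^2\ge(\gamma/s)^6$.

Consider the following operator on complex functions on the support of $\nu$:

$$(K\psi)(a)=\mathbb E_x\,F(a,x)\sigma(x)\psi(x).$$

For a box $T$, the value $T(a[I\leftarrow x])$ is a function of $a$ times a function of $x$. So $K$ has rank at most $s$, and at most $s$ nonzero eigenvalues counted with algebraic multiplicity. Since $F(x,x)=f(x)$, the trace of $K$ is $\langle\sigma,f\rangle\ge\gamma$. Hence there are $\lambda$ and $\psi$ with

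$$K\psi=\lambda\psi,\qquad|\lambda|\ge\gamma/s,\qquad\|\psi\|=1.$$

As $|F|\le1$, Cauchy–Schwarz gives $|\lambda\psi(a)|\le\|\sigma\|\,\|\psi\|\le1$ for every $a$. Thus $\|\sigma\psi\|\le1/|\lambda|$. Applying $K$ twice,

$$\lambda^2\psi(a)=\mathbb E_b\,C(a,b)\sigma(b)\psi(b).$$

By Cauchy–Schwarz again, $|\lambda|^4|\psi(a)|^2\le|\lambda|^{-2}\,\mathbb E_b\,C(a,b)^2$. Averaging over $a$ gives $\mathbb E_{a,b}\,C(a,b)^2\ge|\lambda|^6$. $\square$

### 5.2 A Bound on a Complex Disc

**Lemma 5.2.** *The function $Q$ is a polynomial in $t$, and $|Q(t)|\le B^4$ for all complex $t$ with $|t-1|\le1$. If $f$ has width $d$, then $Q$ has degree at most $4d$.*

*Proof.* With $a,b,x,y$ drawn independently from $\nu$,

$$Q(t)=\mathbb E_{a,b,x,y}\Big[\sigma(x)\sigma(y)\;\mathbb E_{I,J}\,f(a[I\leftarrow x])\,f(a[I\leftarrow y])\,f(b[J\leftarrow x])\,f(b[J\leftarrow y])\Big].$$

Expand each of the four copies of $f$ into boxes. The resulting coefficients have total absolute value at most $B^4$, and $\mathbb E|\sigma(x)\sigma(y)|\le1$. So it suffices to fix $a,b,x,y$ and four boxes $T^1,\dots,T^4$, and to show that

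$$\mathbb E_{I,J}\,T^1(a[I\leftarrow x])\,T^2(a[I\leftarrow y])\,T^3(b[J\leftarrow x])\,T^4(b[J\leftarrow y]) \tag{3}$$

is a polynomial of the stated degree with modulus at most one on the disc.

Let $T^k_i$ be the indicator of the $i$-th side of $T^k$. For a coordinate $i$, define the bits

$$\alpha=T^1_i(a_i)T^2_i(a_i),\quad\alpha'=T^1_i(x_i)T^2_i(y_i),\quad\beta=T^3_i(b_i)T^4_i(b_i),\quad\beta'=T^3_i(x_i)T^4_i(y_i).$$

Coordinates are assigned to $I$ and $J$ independently, so (3) is the product over $i$ of the factors

$$(1-t)\,\alpha\beta+\tfrac t2\,\alpha'\beta+\tfrac t2\,\alpha\beta'.$$

If $\alpha=\beta=1$, the factor is $1-t$, $1-t/2$ or $1$. Otherwise the first summand and at least one of the others vanish, so the factor is $0$ or $t/2$.

On the disc we have $|1-t|\le1$, and therefore $|t|\le2$ and $|2-t|\le2$. So every factor has modulus at most one. Finally, the factor equals $1$ unless one of the four boxes constrains coordinate $i$. This gives the degree bound. $\square$

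### 5.3 Extrapolation

**Lemma 5.3.** *Let $0<\mu\le1/2$ and $0<\eta\le1$. Set*

$$r=\Big\lceil\frac2\mu\ln\frac2\eta\Big\rceil,\qquad t_j=\frac\mu2\Big(1+\frac jr\Big)\quad\text{for }j\in[r].$$

*Suppose that a polynomial $P$ satisfies $|P(t)|\le M$ on the disc $|t-1|\le1$, and that $|P(1)|\ge\eta M$. Then $\max_j|P(t_j)|\ge22^{-r}M$.*

We first use the lemma to finish the proof of the theorem.

*Proof of Theorem 4.4.* By Lemmas 5.1 and 5.2, Lemma 5.3 applies to $Q$ with $M=B^4$ and $\eta=(\gamma/s)^6/B^4$. Let $\mathcal T=\{t_1,\dots,t_r\}\subset[0,\mu]$. As $Q$ is nonnegative on $\mathcal T$, its average there is at least $22^{-r}/r\ge44^{-r}$. Take $\kappa=44^{-r}$. Since $r=O(\mu^{-1}\log(sB/\gamma))$, the first claim follows.

For width $d$, let $k=4d$ and $\mathcal T=\{\mu j/k:0\le j\le k\}$. The degree of $Q$ is at most $k$, so Lagrange interpolation gives

$$Q(1)\le\max_{t\in\mathcal T}Q(t)\cdot\sum_{j=0}^k\frac{(k/\mu)^k}{j!\,(k-j)!}\le\Big(\frac{2e}\mu\Big)^k\max_{t\in\mathcal T}Q(t).$$

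We may therefore take $\kappa=(\gamma/s)^6\,(\mu/(2e))^k/(k+1)$. $\square$

*Proof of Lemma 5.3.* Let $z_j=1-t_j$, so that $1/2\le z_j\le1-\mu/2$. Consider the Blaschke product

$$\Phi(z)=\prod_{j=1}^r\frac{z_j-z}{1-z_jz}.$$

It is analytic on the closed unit disc and has modulus one on the unit circle. Its zeros are the $z_j$, and they are simple. By the residue theorem,

$$\frac1{2\pi \mathrm i}\oint_{|z|=1}\frac{P(1-z)}{z\,\Phi(z)}\,dz=\frac{P(1)}{\Phi(0)}+\sum_{j=1}^r\frac{P(t_j)}{z_j\Phi'(z_j)}.$$

The left side has modulus at most $M$. Since $0<\Phi(0)\le(1-\mu/2)^r\le\eta/2$, the first term on the right has modulus at least $2M$. Hence

$$M\le\max_j|P(t_j)|\cdot\sum_{j=1}^r\frac2{|\Phi'(z_j)|}. \tag{4}$$

For $k\ne j$ we have $|z_k-z_j|=\mu|k-j|/(2r)$ and $0<1-z_kz_j\le t_k+t_j\le2\mu$. So

$$|\Phi'(z_j)|=\frac1{1-z_j^2}\prod_{k\ne j}\frac{|z_k-z_j|}{1-z_kz_j}\ge\frac{(j-1)!\,(r-j)!}{(4r)^{r-1}}.$$

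Using $r^{r-1}/(r-1)!\le e^{r-1}$, the sum in (4) is at most

$$2\,(4r)^{r-1}\frac{2^{r-1}}{(r-1)!}\le2(8e)^{r-1}\le22^r.\qquad\square$$

## 6 The Number of Restrictions

In this section the alphabets are unrestricted and running time is ignored. We begin with the lower bound.

**Theorem 6.1.** *Let $r\ge1$ and $0<\mu<1/4$. Over a sufficiently large alphabet, every $(1/4,1/3)$-generic learner for boolean-valued trees of depth $2r-1$ needs at least $(4\mu)^{-r}/10$ samples.*

*Proof.* Let $n=2r-1$, and let every alphabet be $[K]$, where $K\ge\max\{30,(4\mu)^{-r}\}$. Choose $g:[K]\to\{\pm1\}$ uniformly at random, and set

$$f(x)=\mathrm{MAJ}(g(x_1),\dots,g(x_n)).$$

This is a tree of depth $2r-1$. Let $\nu$ be uniform on the points $(v,\dots,v)$.

If $|L|<r$, the fixed variables decide the majority, and the adversary supplies the constant device $f(a)$. The probability that $|L|\ge r$ is at most $\binom{2r-1}r\mu^r\le(4\mu)^r$. Suppose the learner uses fewer than $(4\mu)^{-r}/10$ samples. Then, except with probability $1/10$, its run coincides with an ideal run in which every device is the constant $f(a)$.

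In the ideal run, at least $0.9K$ symbols are never seen. On each corresponding point, the hypothesis errs independently with probability $1/2$. By Hoeffding's inequality, its error is at most $1/4$ with probability at most $e^{-0.08K}<1/10$. So for some $g$ the learner succeeds with probability at most $1/5$. $\square$

For $\mu\le1/8$ we have $1/(4\mu)\ge(1/\mu)^{1/3}$. So for large $d$ and $s$, depth $d$ requires $(1/\mu)^{\Omega(d)}$ samples, matching Corollary 4.2, and size $s$ requires $s^{\Omega(\log(1/\mu))}$ samples.

The next theorem matches the second bound. It also applies to functions that have both a small DNF and a small CNF.

**Theorem 6.2.** *Consider the boolean functions $f$ for which $\Omega$ is covered by $s\geq 2$ boxes, with $f$ constant on each. This class has an $(\varepsilon,1/3)$-generic learner, not necessarily efficient, that uses $\mathsf{poly}(s/\varepsilon)\cdot\mu^{-\log s}$ samples.*

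*Proof.* Let $r=\lfloor\log s\rfloor$. Say that $a$ *objects* to $x$ if $f(a[S\leftarrow x])\ne f(a)$ for some $S$ with $|S|\le r$. Say that a sample $(a,L,D)$ *rejects* $x$ if there is such an $S$ inside $L$. Rejection can be tested using $D$. Two points in the same box of the cover never object to each other, since all their hybrids lie in that box.

**Opposite labels cause an objection.** Suppose that $f(x)\ne f(y)$. We claim that one of $x,y$ objects to the other.

For each box of the cover, the sets $S$ for which $x[S\leftarrow y]$ lies in the box form a possibly empty subcube of $2^{[n]}$. These $s$ subcubes cover $2^{[n]}$, so one of them has codimension at most $r$. (This counting step goes back at least to [EH89].) That subcube consists of the sets containing some $S_1$ and avoiding some $S_0$, where $|S_0|+|S_1|\le r$.

In particular it contains $S_1$ and $[n]\setminus S_0$. Thus $f(x[S_1\leftarrow y])=f(y[S_0\leftarrow x])$. This common value differs from $f(x)$ or from $f(y)$, which proves the claim.

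**Choosing referees.** Partition $\Omega$ into cells $C_1,\dots,C_s$, each inside one box of the cover. Let $\beta=\varepsilon/(60s)$, and call a cell *heavy* if its measure is at least $\beta$.

Let $C_j,C_k$ be heavy cells with opposite labels. Call $x\in C_k$ *hidden from $j$* if a point drawn from $\nu$ conditioned on $C_j$ objects to $x$ with probability less than $\beta/2$. Define the points of $C_j$ hidden from $k$ in the same way.

The hidden points cannot have conditional measure at least $\beta$ in both cells. Otherwise, draw $x$ and $y$ independently from $\nu$ conditioned on the two hidden parts. Each objects to the other with probability less than $1/2$, contradicting the claim. So we can name the two cells so that less than a $\beta$ fraction of $C_k$ is hidden from $j$. Call $j$ the *referee* of this pair.

**A good hypothesis.** Draw $m=\lceil2\beta^{-2}\mu^{-r}\ln(1/\beta)\rceil$ samples. On input $x$, hold a contest between every two heavy cells $j,k$ with opposite labels. If $j$ is the referee, then $k$ wins when some sample with $a\in C_j$ rejects $x$, and $j$ wins otherwise. Let $g^*(x)$ be the label of a heavy cell that wins all its contests, or $1$ if there is none. All such cells have the same label.

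Let $x$ lie in a heavy cell $C_k$. Then $k$ wins every contest that it referees. Consider a contest of $k$ with referee $j$, where $x$ is not hidden from $j$. Each sample has $a\in C_j$ and rejects $x$ with probability at least $\beta\cdot(\beta/2)\cdot\mu^r$. So $k$ loses this contest with probability at most $\beta$.

Light cells, hidden points and these losses each contribute at most $s\beta$ to the expected error of $g^*$. The total is at most $\varepsilon/20$. With probability at least $0.9$, therefore, $g^*$ has error at most $\varepsilon/2$.

**Finding it.** Given the samples, $g^*$ is determined by the cell of each sample, the set of heavy cells, their labels, and the referees. There are at most $s^m4^s2^{s^2}$ possibilities. Test all of them on $O((m\log s+s^2)/\varepsilon^2)$ fresh examples, and output the best. With probability at least $0.9$, all the estimates are accurate to within $\varepsilon/4$. So with probability at least $0.8$ the output has error at most $\varepsilon$. $\square$

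## 7 Computational Limits

We now take boolean variables. Both reductions apply even to learners that inspect the code of their devices.

### 7.1 Few Live Variables

A *$k$-junta* is a function that depends on at most $k$ of its $N$ variables. Known algorithms for learning $k$-juntas from random examples take time $N^{\Omega(k)}$, even under the uniform distribution (see [Val15]).

**Theorem 7.1.** *Let $c\ge 1$ be a constant. Suppose that boolean decision trees of size $s$ have an $(\varepsilon,1/4)$-generic learner running in time $O((ns/\varepsilon)^c)$, either for arbitrarily small constants $\mu$, or for some efficiently computable $\mu(n)\to0$. Then there is a constant $c'$ such that, for every fixed $k$, the class of $k$-juntas on $N$ variables is PAC-learnable from random examples in time $O_k((N/\varepsilon)^{c'})$.*

*Proof.* Let $g$ be a $k$-junta. Let $M=N/\varepsilon+M_0$, where $M_0$ is a large constant depending on $k$, and let $r=\lceil(\log M)/k\rceil$. Encode an input by repeating each bit $2r-1$ times, so that $n=N(2r-1)$. Let $f$ apply $g$ to the majorities of the $N$ blocks.

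The function $f$ depends on at most $k(2r-1)$ variables, so it has a tree of size $s\le2^kM^2$. Thus $ns/\varepsilon=O_k(M^4)$. By assumption, we may use a learner whose parameter satisfies $4\mu\le2^{-k(4c+1)}$. It takes $O_k(M^{4c})$ samples.

Given an example $(v,g(v))$, hand the learner the encoding of $v$, a random $L$, and the constant device $g(v)$. This is a correct generic sample unless some relevant block has at least $r$ live variables. That event has probability at most

$$k(4\mu)^r\le kM^{-(4c+1)}.$$

So all the samples are correct except with probability $O_k(1/M)\le1/12$. Composing the learner's hypothesis with the encoding gives error at most $\varepsilon$ for $g$, with probability at least $2/3$. The time is $O_k(M^{O(c)})$. $\square$

### 7.2 DNF Formulas

**Theorem 7.2.** *Fix $0<\mu<1$. Suppose that DNF formulas have a polynomial-time $(\varepsilon,1/4)$-generic learner, even under the promise that every device is a smallest DNF formula for its function. Then DNF formulas are PAC-learnable in polynomial time from random examples.*

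*Proof.* Let $g$ be a DNF formula with $k$ terms on $N$ variables. Encode an input by repeating each bit $q$ times, where $q$ is $\lceil Nk/\varepsilon\rceil$ plus a large constant. Let $f$ be true if $g$ is true on the first copies, or if two adjacent copies in some block differ. This is a DNF formula with at most $k+2Nq$ terms.

Let $a$ be the encoding of $v$, and suppose that every block contains a variable outside $L$. Then $a$ is the only valid encoding in the restricted subcube, so $f$ is true at all its other points. If $g(v)$ is true, the restricted function is the constant true. Otherwise it is the OR of the literals "$x_i\ne a_i$" over $i\in L$. In both cases we can write down a smallest DNF formula from $v$, $g(v)$ and $L$.

This simulation fails on a given sample with probability at most $N\mu^q$. The learner uses $\mathsf{poly}(q)$ samples, so the total probability of failure is at most $1/12$. We conclude as in the previous proof. $\square$

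**Comment.** The *fraction* of satisfied terms of a $k$-term DNF formula is a $(k,1)$-box sum. If the devices compute restrictions of this fraction, then Theorem 4.1 learns it to squared error $\varepsilon/(4k^2)$, and thresholding at $1/(2k)$ learns the formula. So the number of satisfied terms is enough syntactic information to overcome Theorem 7.2.

## 8 Conclusions and Open Problems

When any constant fraction of the variables is alive, decision trees can be learned from their restricted functions, under every distribution and regardless of how those functions are implemented. The hypothesis is obtained from a weighted sum of products of two restrictions.

Two gaps remain. For trees of size $s$, our efficient learner has exponent $O(1/\mu)$, while exponent $O(\log(1/\mu))$ is enough for the number of samples. Can the smaller exponent be achieved efficiently? At $\mu=1/n$ this would match the $n^{O(\log s)}$ algorithm of Ehrenfeucht and Haussler [EH89]. It is also open whether functions with both a small DNF and a small CNF have a polynomial-time generic learner for constant $\mu$.
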